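\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A Sharp Uniqueness Threshold for an\\ Inverse Delta-Nabla Isoperimetric Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the optimal values of an isoperimetric problem reveal both
the time scale on which it is posed and the potential in its cost. The cost
is the delta Sturm--Liouville functional, with a real continuous potential,
on a compact time scale with at least three points. The boundary values are
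$1$ and $0$. The constraint is a sum of the squared delta and nabla norms,
with given weights $k_1,k_2\ge0$, not both zero. For given endpoints, we prove
that the optimal values always determine the time scale and the potential
if and only if $k_2\le3k_1$. For $k_2>0$ we find all problems of this form
that share their optimal values. As applications we obtain Borg's two-spectra
theorem on an unknown compact time scale with given endpoints, and an exact
criterion for recovering a quadratic delta-nabla bi-objective problem from
its Pareto front.
\end{abstract}


\section{INTRODUCTION}

Hybrid systems and irregularly sampled systems are conveniently modelled on
a time scale, that is, on a closed set of instants [\citet{BP}]. In the
calculus of variations on time scales this set and the Lagrangian are given,
and one looks for the extremizers. Isoperimetric problems were studied in
this way with the delta calculus in [\citet{FT}] and with the nabla calculus
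in [\citet{AT}]. The two settings were joined in [\citet{GMT}], where the
cost and the constraint are weighted sums of a delta and a nabla integral.
The necessary conditions found there have one form for all weights. We show
that the weights become decisive when the problem is read backwards.

Let $I$ be a compact time scale with at least three points and with
endpoints $a<b$, and let $q$ be a real continuous potential. Consider the
problem
\begin{equation}
\label{eq:cost}
\text{minimize}\quad
\cL(y)=\int_a^b\left[\left(y^\Delta(t)\right)^2
+q(t)\left(y^\sigma(t)\right)^2\right]\Delta t
\end{equation}
subject to
\begin{equation}
\label{eq:bc}
y(a)=1,\qquad y(b)=0,
\end{equation}
and to the delta-nabla constraint
\begin{equation}
\label{eq:con}
\cK(y)=k_1\int_a^b\left(y^\sigma(t)\right)^2\Delta t
+k_2\int_a^b\left(y^\rho(t)\right)^2\nabla t=k,
\end{equation}
where $k_1,k_2\ge0$ are given and not both zero. Suppose that we know $a$,
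$b$, and the optimal value for each level $k$. \emph{Can we recover $I$
and $q$?}

Our main result, Theorem~\ref{thm:main}, says that this is always possible
if and only if
\[
k_2\le3k_1 .
\]
It rests on a description, for $k_2>0$, of all problems with the same optimal
values (Theorem~\ref{thm:class}). Ambiguity arises only when the points
$b,\rho(b),\rho^2(b),\dots$ are all distinct and converge slowly enough.
The threshold therefore cannot be seen on finite unions of segments and
points.

The closest earlier results concern inverse spectral problems for the
equation $-y^{\Delta\Delta}+qy^\sigma=\lambda y^\sigma$, which corresponds
to $k_2=0$. An Ambarzumyan theorem on general bounded time scales is proved
in [\citet{Ozkan}]. The Weyl function, or two spectra, determine the
potential on a given finite union of segments [\citet{BKY}], and on a given
finite union of segments and points if $q\in W_2^1$ on the segments
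[\citet{K1}]. A reconstruction algorithm is given in [\citet{K2}], where the
recovery of the time scale together with the potential is left for separate
investigation. For real continuous potentials, Corollary~\ref{cor:borg}
gives uniqueness on an arbitrary compact time scale of which only the
endpoints are known. We are not aware of earlier work on the inverse problem
with the constraint \eqref{eq:con}.

Our first steps follow known ideas. We write the problem in terms of
measures, as in [\citet{ET}], and apply Krein's uniqueness theorem for
strings [\citet{KK}]. This determines the problem up to a Liouville
transformation, a familiar conclusion in inverse spectral theory --
cf. [\citet{E}] and [\citet{EGNT}]; for such changes of variables on time
scales see [\citet{ABV}]. The new part is to find which Liouville
transformations take one problem \eqref{eq:cost}--\eqref{eq:con} to another,
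and how they change the length $b-a$. This is done in
Sections~\ref{sec:liouville} and~\ref{sec:iso}. In Section~\ref{sec:pareto}
we apply the results to a delta-nabla bi-objective problem.


\section{PRELIMINARIES}

For the calculus on time scales we refer to [\citet{BP}]. Throughout,
$I\subset\R$ is compact and has at least three points, $a=\min I$, and
$b=\max I$. We write $\mu(t)=\sigma(t)-t$ and $\nu(t)=t-\rho(t)$, with
$\rho(a)=a$ and $\sigma(b)=b$. The $j$th iterate of $\rho$ is $\rho^j$, and
$I^{\kappa^2}=I\cap[a,\rho^2(b)]$. A \emph{gap} is a component of
$[a,b]\setminus I$. For positive sequences, $\alpha_j\asymp\beta_j$ means
that $\alpha_j/\beta_j$ is bounded away from $0$ and $\infty$.

Delta and nabla integrals are taken in the Lebesgue sense
(see [\citet{CV}] and [\citet{ET}]):
\begin{equation}
\label{eq:int}
\int_a^b f\,\Delta t=\int_I f\,dt+\sum_{t\in I}\mu(t)f(t),\qquad
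\int_a^b f\,\nabla t=\int_I f\,dt+\sum_{t\in I}\nu(t)f(t).
\end{equation}
We identify a trajectory $y:I\to\R$ with its extension to $[a,b]$ by linear
interpolation. The Sobolev space $H^1(I)$ then consists of the functions in
$H^1(a,b)$ that are affine on each gap, and
$\int_a^b(y^\Delta)^2\Delta t=\int_a^b(y')^2dt$.

Let $n$ be a finite complex measure on $(a,b)$. A solution of $y''=yn$ is a
continuous function on $[a,b]$ that satisfies this equation in the sense of
distributions on $(a,b)$. Its derivative has bounded variation, and we take
the right-continuous version. There is exactly one solution with a prescribed
value and a prescribed one-sided derivative at a given point of $[a,b]$. If
$n=n_0-\lambda n_1$, then the values and one-sided derivatives of this
solution are entire in $\lambda$. These standard facts can be found in
[\citet{ET2}].

We use Krein's theorem in the following form.

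\begin{proposition}{\rm (Krein's uniqueness theorem -- cf. [\citet{KK}], and
Theorem~6.1 of [\citet{EK}])}
\label{prop:krein}
A finite nonnegative Borel measure $w$ on $[0,\infty)$ is uniquely
determined by the function
\[
N_w(\zeta)=\inf\left\{\int_0^\infty(f')^2dx
+\zeta\int_{[0,\infty)}f^2\,dw\right\},\qquad\zeta>0,
\]
where the infimum is over all $f\in H^1(0,\infty)$ with bounded support and
$f(0)=1$.
\end{proposition}

To compare with the usual statement, let $f_1$ and $f_2$ solve
$f''=\zeta fw$ with $f_1(0)=f_2'(0-)=1$ and $f_1'(0-)=f_2(0)=0$. The minimum
over functions that vanish on $[R,\infty)$ is $f_1(R)/f_2(R)$. Hence
$1/N_w(\zeta)=\lim_{R\to\infty}f_2(R)/f_1(R)$, which is Krein's
characteristic function of the infinite string with mass distribution $w$.


\section{MAIN RESULTS}

The left endpoint $a$ and the weights $k_1,k_2\ge0$, with $k_1+k_2>0$, are
fixed from now on.

\begin{definition}
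A \emph{pair} $(I,q)$ consists of a compact time scale $I$, with at least
three points and $\min I=a$, and a continuous function
$q:I^{\kappa^2}\to\R$. A function $y\in H^1(I)$ is \emph{admissible} if it
satisfies \eqref{eq:bc}. The \emph{profile} of the pair is the function
\[
J(k)=\inf\{\cL(y):\ y\text{ is admissible and }\cK(y)=k\},\qquad k\in\R,
\]
where $\inf\emptyset=+\infty$.
\end{definition}

Values of $q$ outside $I^{\kappa^2}$ would not enter \eqref{eq:cost}, since
$y^\sigma=0$ there. When two pairs are compared, the objects that belong to
the second one carry a tilde.


\subsection{LIOUVILLE TRANSFORMATIONS BETWEEN TIME SCALES}
\label{sec:liouville}

To a pair we attach two finite measures on $[a,b)$:
\begin{align*}
Q&=q\,\mathbf{1}_I\,dt+\sum_{t\in I\cap(a,b)}q(\rho(t))\,\nu(t)\,\delta_t,\\
m&=(k_1+k_2)\,\mathbf{1}_I\,dt
+\sum_{t\in I\cap[a,b)}\bigl(k_1\nu(t)+k_2\mu(t)\bigr)\,\delta_t .
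\end{align*}
By \eqref{eq:int},
\[
\cL(y)=\int_a^b(y')^2dt+\int y^2\,dQ,\qquad \cK(y)=\int y^2\,dm .
\]
These formulas extend $\cL$ and $\cK$ to
$X=\{y\in H^1(a,b):y(b)=0\}$.

\begin{lemma}
\label{lem:basic}
(i) The support of $m$ meets $(a,b)$ exactly in $I\cap(a,b)$.

(ii) The potential $q$ is determined by $I$ and $Q$.

(iii) For all large $z$ we have $\cL(y)+z\cK(y)\ge\frac12\int_a^b(y')^2dt$
on $X$.
\end{lemma}

\begin{proof}
If $t$ is an accumulation point of $I$, then every neighborhood of $t$
either meets $I$ in a set of positive measure or contains infinitely many
gaps. Every isolated point of $I$ in $(a,b)$ is an atom of $m$. These two
facts give (i).

The difference of two potentials with the same $Q$ vanishes almost
everywhere on $I$, and at each right-scattered $t$ with $\sigma(t)<b$. The
latter points include all isolated points of $I$ that lie in $I^{\kappa^2}$.
By the alternative above and continuity, the difference also vanishes at the
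accumulation points. This proves (ii).

If (iii) fails, there are $y_n\in X$ with $\int(y_n')^2dt=1$ and
$\int y_n^2\,d|Q|>\frac12+n\int y_n^2\,dm$. A subsequence converges
uniformly to some $y$ with $\int y^2dm=0$ and $\int y^2d|Q|\ge\frac12$.
By (i), $y$ vanishes on $I\cap(a,b)$. This set carries $Q$, a contradiction.
\end{proof}

Thus, for large $z$, the functional $\cL+z\cK$ has a unique minimizer among
the $y\in X$ with $y(a)=1$. The minimizer is affine on the gaps, so it is
admissible. The minimum is
\begin{equation}
\label{eq:V}
V(z)=\inf_{k\in\R}\bigl(J(k)+zk\bigr)>0 .
\end{equation}
In particular, pairs with the same profile have the same $V$ for large $z$.
In the next two lemmas we allow a constant factor, which is needed for
Corollary~\ref{cor:borg}. If $\tau$ is a homeomorphism and $\tilde n$ is a
measure on its range, we write $\tilde n^\tau(A)=\tilde n(\tau(A))$.

\begin{lemma}
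\label{lem:liouville}
Suppose that two pairs satisfy $V(z)=\beta^2\tilde V(z)$ for some $\beta>0$
and all large $z$. Then there is a continuous function
$g:[a,b]\to(0,\infty)$ with the following properties. On $[a,b)$ it is
locally Lipschitz and its derivative has locally bounded variation;
$g(a)=1/\beta$ and $g'(a+)=0$; the function
\begin{equation}
\label{eq:tau}
\tau(t)=a+\int_a^t g(\xi)^{-2}\,d\xi
\end{equation}
maps $[a,b]$ onto $[a,\tilde b]$; and
\begin{equation}
\label{eq:law}
\tilde m^\tau=g^2m\ \text{ on }[a,b),\qquad
\tilde Q^\tau=g^2Q-g\,dg'\ \text{ on }(a,b).
\end{equation}
\end{lemma}

\begin{proof}
Fix a large $z_0$, and let $\phi$ be the minimizer that defines $V(z_0)$.
Then
\begin{equation}
\label{eq:weak}
\int_a^b\phi'\eta'\,dt+\int\phi\eta\,d(Q+z_0m)=V(z_0)\,\eta(a)
\qquad\text{for all }\eta\in X.
\end{equation}
Hence $\phi''=\phi\,(Q+z_0m)$ on $(a,b)$, and
$\phi'(a+)=-V(z_0)+z_0m(\{a\})$.

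Since $|\phi|$ is also a minimizer, $\phi\ge0$. At an interior zero of
$\phi$ the derivative would be continuous, hence zero, and this would force
$\phi\equiv0$. So $\phi>0$ on $[a,b)$. Uniqueness for the initial value
problem also gives $\phi'(b-)\ne0$. Therefore
$x(t)=\int_a^t\phi(\xi)^{-2}d\xi$ maps $[a,b)$ onto $[0,\infty)$, and
\begin{equation}
\label{eq:end}
\lim_{t\to b}\phi(t)x(t)=1/|\phi'(b-)| .
\end{equation}

Let $w$ be the image of $\phi^2m$ under $x$. For $f$ as in
Proposition~\ref{prop:krein}, put $\eta=f\circ x$ and $y=\phi\eta$. We have
$(y')^2=\phi^2(\eta')^2+\phi'(\phi\eta^2)'$. Using $\phi\eta^2$ as a test
function in \eqref{eq:weak}, we get
\[
\cL(y)+(z_0+\zeta)\cK(y)=V(z_0)+\int_0^\infty(f')^2dx+\zeta\int f^2\,dw .
\]
The functions $y$ obtained in this way are all those in $X$ that equal $1$
at $a$ and vanish near $b$. They are dense in $\{y\in X:y(a)=1\}$, so
$N_w(\zeta)=V(z_0+\zeta)-V(z_0)$.

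Repeat the construction for the second pair, taking for $\tilde\phi$ the
minimizer multiplied by $\beta$. This gives
$N_{\tilde w}(\zeta)=\beta^2(\tilde V(z_0+\zeta)-\tilde V(z_0))=N_w(\zeta)$.
By Proposition~\ref{prop:krein}, $\tilde w=w$.

Define $\tau=\tilde x^{-1}\circ x$ and $g=\phi/(\tilde\phi\circ\tau)$. Then
$g(a)=1/\beta$ and $\tau'=g^{-2}$, and $\tilde w=w$ is the first equality in
\eqref{eq:law}. By \eqref{eq:end} for both pairs, $g$ has a finite positive
limit at $b$. Moreover,
\[
g'=\frac{\phi'}{\tilde\phi\circ\tau}-\frac{\tilde\phi'\circ\tau}{\phi}.
\]
When we differentiate again, the two terms that contain
$\phi'\cdot(\tilde\phi'\circ\tau)$ cancel, and we obtain
\[
dg'=g\,(Q+z_0m)-g^{-1}(\tilde Q+z_0\tilde m)^\tau=g\,Q-g^{-1}\tilde Q^\tau .
\]
This is the second equality in \eqref{eq:law}. Finally,
$\beta^2\tilde m(\{a\})=m(\{a\})$ gives
\[
\beta g'(a+)=-V(z_0)+z_0m(\{a\})+\beta^2\tilde V(z_0)
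-z_0\beta^2\tilde m(\{a\})=0 .\qedhere
\]
\end{proof}

If $g\equiv1$, then the two pairs coincide, by Lemma~\ref{lem:basic}. We now
find where $g$ can differ from $1$.

\begin{definition}
Let $t_*$ be the largest accumulation point of $I$, with $t_*=a$ if $I$ is
finite. We say that $I$ \emph{has a tail} if $I\cap(t_*,b]$ is infinite.
In all cases we put
\[
t_j=\rho^j(b),\qquad h_j=t_j-t_{j+1},\qquad j\ge0 .
\]
\end{definition}

The time scale has a tail exactly when all the $h_j$ are positive. In that
case $I\cap(t_*,b]=\{t_0,t_1,\dots\}$ and $t_j\downarrow t_*$.

\begin{lemma}
\label{lem:rigid}
In the situation of Lemma~\ref{lem:liouville} we have $\beta=1$ and
$\tilde I=\tau(I)$. The function $g$ is affine on the gaps, equals $1$ on
$[a,t_*]$, and satisfies
\begin{equation}
\label{eq:cubic}
\bigl(k_1\nu(t)+k_2\mu(t)\bigr)\,g(t)^3
=\frac{k_1\nu(t)}{g(\rho(t))}+\frac{k_2\mu(t)}{g(\sigma(t))},
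\qquad t\in I\cap[a,b).
\end{equation}
Moreover, the two pairs coincide in each of the following cases:

(i) $k_2=0$ and $\tilde b=b$;

(ii) $k_2>0$ and $I$ has no tail.
\end{lemma}

\begin{proof}
By \eqref{eq:law} and Lemma~\ref{lem:basic}(i), $\tilde I=\tau(I)$. Both $Q$
and $\tilde Q^\tau$ therefore vanish on each gap $(t',t'')$ of $I$. So $g$
is affine there, and
\begin{equation}
\label{eq:gap}
\tau(t'')-\tau(t')=\frac{t''-t'}{g(t')\,g(t'')} .
\end{equation}
Comparing the atoms in $\tilde m^\tau=g^2m$ now gives \eqref{eq:cubic}.
Comparing the absolutely continuous parts gives $g^{-2}=g^2$, that is,
$g=1$, almost everywhere on $I$.

We claim that $g(t)=1$ at each accumulation point $t$ of $I$. Choose points
of $I$ that converge strictly monotonically to $t$, and let $U_n$ be the
open interval between $t$ and the $n$th point. Then $m(U_n)>0$. So $U_n$
contains either a point at which $g=1$ or an atom $t'$ of $m$. In the second
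case $\rho(t')$ and $\sigma(t')$ lie in $\overline{U_n}$, and
\eqref{eq:cubic} shows that $g(t')^3$ lies between the minimum and the
maximum of $1/g$ on $\overline{U_n}$. Letting $n\to\infty$ proves the claim.

If $a$ is right-dense, it follows that $g(a)=1$. Otherwise $g'(a+)=0$ gives
$g(\sigma(a))=g(a)$. We then use \eqref{eq:cubic} at $t=a$ if $k_2>0$, and
at $t=\sigma(a)<b$ if $k_2=0$, to obtain $g(a)^4=1$. Thus $\beta=1$ in all
cases.

At an isolated point $t\in(a,b)$ of $I$, equation \eqref{eq:cubic} implies
\begin{equation}
\label{eq:max}
3\,|\log g(t)|\le\max\bigl\{|\log g(\rho(t))|,\ |\log g(\sigma(t))|\bigr\}.
\end{equation}
A positive maximum of $|\log g|$ on $I\cap[a,t_*]$ would be attained at an
isolated point in $(a,t_*)$, contrary to \eqref{eq:max}. Hence $g=1$ on
$[a,t_*]$.

If $k_2=0$, the term with $\sigma(t)$ can be omitted from \eqref{eq:max},
and the same argument gives $g=1$ on $[a,\rho(b)]$. If $\rho(b)<b$ and
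$\tilde b=b$, then \eqref{eq:gap} for the last gap gives $g(b)=1$. This
proves (i).

If $k_2>0$ and $t<b$ is right-scattered with $g(\rho(t))=g(t)=1$, then
\eqref{eq:cubic} gives $g(\sigma(t))=1$. When there is no tail, we reach $b$
from $t_*$ in finitely many such steps. This proves (ii).
\end{proof}


\subsection{INVERSE DELTA-NABLA ISOPERIMETRIC PROBLEMS}
\label{sec:iso}

It remains to solve \eqref{eq:cubic} on a tail when $k_2>0$. For a positive
summable sequence $h=(h_j)_{j\ge0}$, put
\[
p_j=\frac{k_2h_{j-1}}{k_2h_{j-1}+k_1h_j}\in(0,1],\qquad j\ge1 .
\]
With $u_j=\log g(t_j)$ and $s=\log g(b)$, equation \eqref{eq:cubic} on the
tail becomes
\begin{equation}
\label{eq:u}
u_0=s,\qquad e^{3u_j}=p_je^{-u_{j-1}}+(1-p_j)e^{-u_{j+1}},\quad j\ge1 .
\end{equation}
We also need the linear problem
\begin{equation}
\label{eq:v}
v_0=1,\qquad 3v_j=p_jv_{j-1}+(1-p_j)v_{j+1},\quad j\ge1 .
\end{equation}

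\begin{lemma}
\label{lem:seq}
Let $k_2>0$, and let $h$ be positive and summable.

(i) Problem \eqref{eq:v} has a unique bounded solution $v=v[h]$, and
$0<v_j\le v_{j-1}/3$ for $j\ge1$.

(ii) For each $s\in\R$, problem \eqref{eq:u} has a unique bounded solution
$u(s)$, and $|u_j|\le|u_{j-1}|/3$ for $j\ge1$. If $s\ne0$, then the $u_j$
alternate in sign and $|u_j|\asymp v_j$.

(iii) The map $s\mapsto u(s)\in\ell^\infty$ is real analytic. If
$h_j(s)=h_je^{-u_j(s)-u_{j+1}(s)}$, then $u_j'(s)=(-1)^jv_j[h(s)]$.
\end{lemma}

\begin{proof}
Write \eqref{eq:u} as
\begin{equation}
\label{eq:fix}
u_j=\tfrac13\log\left(p_je^{-u_{j-1}}+(1-p_j)e^{-u_{j+1}}\right),\qquad j\ge1 .
\end{equation}
The right-hand side is a real analytic map from $\R\times\ell^\infty$ to
$\ell^\infty$. Its derivative with respect to $(u_j)_{j\ge1}$ has norm at
most $1/3$. The contraction principle and the implicit function theorem give
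existence, uniqueness, and analyticity of $u(s)$. With
$M_j=\sup_{i\ge j}|u_i|$ we have $3M_j\le\max\{|u_{j-1}|,M_j\}$, so
$M_j\le|u_{j-1}|/3$.

The same arguments apply to \eqref{eq:v}. Iteration from the zero sequence
shows that $v\ge0$, and then $v_j\ge p_jv_{j-1}/3>0$. This proves (i).

Let $s\ne0$, and rewrite \eqref{eq:u} as
\begin{equation}
\label{eq:sign}
p_j\left(e^{-u_{j-1}}-1\right)=e^{3u_j}-\left[p_j+(1-p_j)e^{-u_{j+1}}\right].
\end{equation}
The bracket lies between $e^{-|u_j|/3}$ and $e^{|u_j|/3}$. So the right-hand
side has the sign of $u_j$, and vanishes if $u_j=0$. It follows that the
$u_j$ are nonzero and alternate in sign.

Put $r_j=v_j/v_{j-1}$ and $\hat r_j=-u_j/u_{j-1}$. Both lie in $(0,1/3]$.
Divide \eqref{eq:v} by $v_j$ and \eqref{eq:sign} by $u_j$. Since
$|u_j|\le3^{-j}|s|$, we get
\[
\frac{p_j}{r_j}=3-(1-p_j)r_{j+1},\qquad
\frac{p_j}{\hat r_j}=\bigl(3-(1-p_j)\hat r_{j+1}\bigr)\,e^{O(3^{-j})},
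\]
with a constant that depends only on $s$. Hence
$d_j=|\log(\hat r_j/r_j)|$ is bounded. For $0<r\le1/3$, the derivative of
$\log(3-(1-p_j)r)$ with respect to $\log r$ has modulus at most $1/8$.
Therefore $d_j\le d_{j+1}/8+C3^{-j}$, and iteration gives
$d_j\le2C3^{-j}$. Thus $\sum d_j<\infty$, and $|u_j|\asymp v_j$.

Finally, differentiation of \eqref{eq:fix} gives $u_0'=1$ and
\[
3u_j'=-p_j(s)u_{j-1}'-(1-p_j(s))u_{j+1}',\qquad
p_j(s)=\frac{k_2h_{j-1}(s)}{k_2h_{j-1}(s)+k_1h_j(s)} .
\]
So $(-1)^ju_j'(s)$ is the bounded solution of \eqref{eq:v} for the positive
summable sequence $h(s)$.
\end{proof}

\begin{definition}
Let $k_2>0$. A time scale $I$ is \emph{flexible} if it has a tail and,
with $v=v[h]$,
\begin{equation}
\label{eq:flex}
\lim_{j\to\infty}\frac1{h_j}
\left(\frac{v_{j-1}}{h_{j-1}}+\frac{v_j}{h_j}\right)=0 .
\end{equation}
\end{definition}

\begin{remark}
\label{rem:flex}
Since $v_j\le3^{-j}$, the condition $3^jh_j^2\to\infty$ is sufficient for
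flexibility. If $k_1=0$, then $p_j=1$ and $v_j=3^{-j}$, so the condition is
also necessary.
\end{remark}

Let $k_2>0$, let $(I,q)$ be a pair whose time scale has a tail, and let
$s\in\R$. Put $g_j=e^{u_j(s)}$. Let $g$ be the continuous function that
equals $1$ on $[a,t_*]$, equals $g_j$ at $t_j$, and is affine on the gaps.
With $\tau$ given by \eqref{eq:tau}, define $I_s=\tau(I)$. By
\eqref{eq:gap}, $I_s$ is obtained from $I$ by keeping $I\cap[a,t_*]$ and
replacing the lengths $h_j$ by $h_j(s)$. The jump of $g'$ at $t_j$ is
\[
D_j=\frac{g_{j-1}-g_j}{h_{j-1}}+\frac{g_{j+1}-g_j}{h_j},\qquad j\ge1 .
\]
Define $q_s$ on $I_s^{\kappa^2}$ by $q_s=q$ on $I\cap[a,t_*]$ and
\begin{equation}
\label{eq:qs}
q_s(\tau(t_{j+1}))=g_j^2g_{j+1}\left(g_j\,q(t_{j+1})-\frac{D_j}{h_j}\right),
\qquad j\ge1 .
\end{equation}
Note that $(I_0,q_0)=(I,q)$.

\begin{theorem}[Classification of the pairs with a given profile]
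\label{thm:class}
Let $k_2>0$, and let $(I,q)$ be a pair. If $I$ is not flexible, then no
other pair has the same profile. If $I$ is flexible, then the pairs with the
same profile are exactly the $(I_s,q_s)$, $s\in\R$, and the time scales
$I_s$ are pairwise distinct.
\end{theorem}

\begin{proof}
Suppose that $I$ has a tail and that $s\ne0$. By Lemma~\ref{lem:seq}(ii),
both terms of $D_j$ have the sign of $-u_j$, and $|g_j-g_{j+1}|\asymp v_j$.
Hence the numbers $D_j/h_j$ alternate in sign, and
\begin{equation}
\label{eq:D}
\frac{|D_j|}{h_j}\asymp
\frac1{h_j}\left(\frac{v_{j-1}}{h_{j-1}}+\frac{v_j}{h_j}\right).
\end{equation}
An alternating sequence can converge only to $0$. Since $g_j\to1$ and
$q(t_j)\to q(t_*)$, we conclude that the sequence \eqref{eq:qs} converges
if and only if $I$ is flexible, and that its limit is then $q(t_*)$.

Now let $I$ be flexible. We have just seen that $q_s$ is continuous, so
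$(I_s,q_s)$ is a pair. By \eqref{eq:flex} and \eqref{eq:D}, the slopes of
$g$ on the tail tend to $0$ and $\sum|D_j|<\infty$. Thus $g'$ has bounded
variation, $g'(a+)=0$, and $dg'=\sum_{j\ge1}D_j\delta_{t_j}$ on $(a,b)$.
Equations \eqref{eq:u} and \eqref{eq:qs} now say that the measures of
$(\tilde I,\tilde q)=(I_s,q_s)$ satisfy \eqref{eq:law}.

For an admissible $\tilde y$ on $I_s$, put $\eta=\tilde y\circ\tau$ and
$y=g\eta$. On a gap we have $y''=g^{-3}\,\tilde y''\circ\tau$. So
$\tilde y\mapsto y$ is a bijection between the admissible functions of the
two pairs. We integrate the identity $(y')^2=g^2(\eta')^2+g'(g\eta^2)'$ and
use integration by parts. The boundary terms vanish because $g'(a+)=0$ and
$\eta(b)=0$. Therefore
\begin{equation}
\label{eq:same}
\begin{split}
\cL(y)&=\int_a^{\tilde b}(\tilde y')^2dt
+\int\eta^2\,(g^2\,dQ-g\,dg')=\tilde\cL(\tilde y),\\
\cK(y)&=\int\eta^2g^2\,dm=\tilde\cK(\tilde y).
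\end{split}
\end{equation}
So $(I_s,q_s)$ has the same profile as $(I,q)$. The last gap of $I_s$ has
length $h_0(s)$, and Lemma~\ref{lem:seq} gives
$(\log h_0(s))'=-1+v_1[h(s)]<0$. Hence the $I_s$ are pairwise distinct.

Conversely, let $I$ be arbitrary, and let $(\tilde I,\tilde q)\ne(I,q)$ be a
pair with $\tilde V=V$ for large $z$. By \eqref{eq:V}, this covers every
other pair with the same profile. Take $g$ from Lemma~\ref{lem:liouville}.
By Lemma~\ref{lem:rigid}, $I$ has a tail and $\log g(t_j)$ is a bounded
solution of \eqref{eq:u} with $s=\log g(b)$. So $g$ is the function
constructed before the theorem, and $\tilde I=I_s$. Also $s\neq0$, since
otherwise $g\equiv1$. Comparing the atoms at $t_j$ in the second equality
of \eqref{eq:law} shows that $\tilde q(\tau(t_{j+1}))$ is given by
\eqref{eq:qs}. As $\tilde q$ is continuous, this sequence converges, and so
$I$ is flexible. The measures attached to $\tilde q$ and to $q_s$ then both
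satisfy \eqref{eq:law} with the same $g$. By Lemma~\ref{lem:basic}(ii),
$\tilde q=q_s$.
\end{proof}

\begin{example}(geometric time scales)
\label{ex:geom}
Let $k_2>0$, $\theta>1$, and $I=\{0\}\cup\{\theta^{-j}:j\ge0\}$. Then
$h_{j-1}=\theta h_j$ and $v_j=r^j$, where $r$ is the root in $(0,1)$ of
\[
P(r)=k_1r^2-3(k_1+k_2\theta)r+k_2\theta .
\]
Condition \eqref{eq:flex} reads $r\theta^2<1$. As $P$ decreases on $[0,1]$,
this means $P(\theta^{-2})<0$. So $I$ is flexible if and only if
\[
k_2\theta^3(\theta^2-3)<k_1(3\theta^2-1).
\]
\end{example}

The right endpoint of $I_s$ depends on $s$. The question of the Introduction
is thus reduced to whether this endpoint can return to $b$.

\begin{theorem}[Sharp threshold for uniqueness with given endpoints]
\label{thm:main}
Let $a<b$, and consider the pairs whose time scale has endpoints $a$ and $b$.

(i) If $k_2\le3k_1$, then two such pairs with the same profile coincide.

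(ii) If $k_2>3k_1$, then there is a countable time scale $I$ with these
endpoints such that, for every continuous $q$, the profile of $(I,q)$ is
also the profile of a pair $(\tilde I,\tilde q)$ with the same endpoints and
$\tilde I\ne I$.

(iii) In either case, only finitely many such pairs share a given profile.
\end{theorem}

\begin{proof}
For $k_2=0$, statements (i) and (iii) follow from Lemma~\ref{lem:rigid}(i).
Let $k_2>0$. By Theorem~\ref{thm:class}, we need only consider flexible $I$.
The right endpoint of $I_s$ is $t_*+\Lambda(s)$, where
$\Lambda(s)=\sum_{j\ge0}h_j(s)$. So the pairs with the same profile and the
same endpoints as $(I,q)$ correspond one-to-one to the solutions of
\begin{equation}
\label{eq:return}
\Lambda(s)=\Lambda(0).
\end{equation}
For a positive summable sequence $h$, with $v=v[h]$, define
\[
c_j=h_j(v_j-v_{j+1})>0,\qquad S[h]=\sum_{j\ge0}(-1)^jc_j .
\]
By Lemma~\ref{lem:seq}, $\Lambda$ is real analytic, and
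\begin{equation}
\label{eq:Lambda}
\Lambda'(s)=-S[h(s)]\quad\text{for all }s,\qquad
\Lambda(s)\ge h_0e^{2|s|/3}\quad\text{for }s\le0 .
\end{equation}
The recurrence in \eqref{eq:v} can be written as
\begin{equation}
\label{eq:flux}
k_1h_j(3v_j-v_{j+1})=k_2h_{j-1}(v_{j-1}-3v_j),\qquad j\ge1 .
\end{equation}

(i) Here $k_1>0$. The left-hand side of \eqref{eq:flux} is larger than
$3k_1c_j$, and the right-hand side is smaller than $k_2c_{j-1}$. Since
$k_2\le3k_1$, the $c_j$ decrease strictly. Hence $S[h]>0$ for every positive
summable $h$, and in particular for each $h(s)$. So $\Lambda$ is strictly
decreasing, and $s=0$ is the only solution of \eqref{eq:return}.

(ii) It suffices to find a positive sequence $h$ such that $S[h]<0$ and
$h_j/h_{j-1}=2/3$ for large $j$. Indeed, multiplying $h$ by a positive
constant does not change $v[h]$, so we may assume that $\sum h_j=b-a$. Let
$I$ consist of $a$ and the points $b-\sum_{i<j}h_i$, $j\ge0$. It is flexible
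by Remark~\ref{rem:flex}. By \eqref{eq:Lambda}, $\Lambda'(0)>0$ and
$\Lambda(s)\to\infty$ as $s\to-\infty$. So \eqref{eq:return} has a negative
solution, which does not depend on $q$.

If $k_1=0$, then $S[h]=\frac23\sum(-1/3)^jh_j$. We take $h_j=(2/3)^j$ for
$j\ne1$, and $h_1$ large.

Let $k_1>0$ and $\omega=k_2/k_1>3$. Given numbers $r_j\in(0,1/3)$, $j\ge1$,
define $h_0=1$ and
\[
\frac{h_j}{h_{j-1}}=\omega\,\frac{1-3r_j}{r_j(3-r_{j+1})} .
\]
Then $v_0=1$, $v_j=r_1\cdots r_j$ is a bounded solution of \eqref{eq:flux},
and
\begin{equation}
\label{eq:ratio}
\frac{c_j}{c_{j-1}}=\omega\cdot\frac{1-3r_j}{1-r_j}\cdot
\frac{1-r_{j+1}}{3-r_{j+1}} .
\end{equation}
By the intermediate value theorem there is $r\in(0,1/3)$ with
$\omega(1-3r)=\frac23r(3-r)$. Take $r_1=\dots=r_N=\varepsilon$ and $r_j=r$
for $j>N$. For $j>N$ we then have $h_j/h_{j-1}=2/3$ and $c_j/c_{j-1}=2r/3$.
As $\varepsilon\to0$, the ratio \eqref{eq:ratio} tends to $\omega/3$ for
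$j<N$, and to $\omega(1-r)/(3-r)$ for $j=N$. Therefore
\[
\lim_{\varepsilon\to0}\frac{S[h]}{c_0}
=\sum_{j=0}^{N-1}\left(-\frac\omega3\right)^j+\left(-\frac\omega3\right)^NA
=\frac3{3+\omega}+\left(-\frac\omega3\right)^N\left(A-\frac3{3+\omega}\right),
\]
where
\[
A=\frac{3(1-r)}{3-r}\cdot\frac1{1+2r/3}
>\frac34\cdot\frac9{11}>\frac12>\frac3{3+\omega} .
\]
Since $\omega>3$, the limit is negative for a large odd $N$. For this $N$
and small $\varepsilon$ we have $S[h]<0$.

(iii) If $k_1=0$, then $u_j(s)=(-1/3)^js$, and
\begin{equation}
\label{eq:convex}
\Lambda(s)=\sum_{j\ge0}h_j\exp\left(-\tfrac23\left(-\tfrac13\right)^js\right).
\end{equation}
This function is strictly convex, so \eqref{eq:return} has at most two
solutions.

If $k_1>0$, use the parameter $\xi=e^{-s}$. It enters \eqref{eq:fix} only
through $u_1=\frac13\log(p_1\xi+(1-p_1)e^{-u_2})$. Since $p_1<1$, the
contraction principle and the analytic implicit function theorem also apply
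at $\xi=0$. Hence
\[
\Lambda=h_0\,\xi e^{-u_1}+\sum_{j\ge1}h_je^{-u_j-u_{j+1}}
\]
is real analytic in $\xi$ on a neighborhood of $[0,\infty)$. By
\eqref{eq:Lambda} it tends to infinity with $\xi$. It therefore takes each
value only finitely many times on $[0,\infty)$.
\end{proof}

\begin{remark}
Weights of any sign are allowed in [\citet{GMT}]. Changing the sign of both
weights only reflects the profile. If $k_1k_2<0$, take a time scale of four
points with $k_1\nu+k_2\mu=0$ at the two interior points. Then $\cK$ is
constant on the admissible functions, and the profile carries only the
number $\min\cL$. This number is a continuous function of
$(q(a),q(\sigma(a)))\in(0,\infty)^2$, so it cannot determine $q$. Thus, among
all real $(k_1,k_2)\ne(0,0)$, uniqueness with given endpoints holds exactly
when $k_1\ne0$ and $0\le k_2/k_1\le3$.
\end{remark}

There is no threshold when the time scale is known.

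\begin{corollary}[Recovery of the potential on a given time scale]
For all $k_1,k_2\ge0$, not both zero, two pairs with the same time scale and
the same profile have the same potential.
\end{corollary}

\begin{proof}
For $k_2=0$, use Theorem~\ref{thm:main}(i). For $k_2>0$, the time scales
$I_s$ in Theorem~\ref{thm:class} are pairwise distinct.
\end{proof}

The case $k_1=1$, $k_2=0$ gives a version of the two-spectra theorem of
[\citet{Borg}]. Solutions of the equation below are understood in the
integrated sense, as in [\citet{ET}].

\begin{corollary}{\rm (Two spectra determine the time scale and the
potential -- cf. [\citet{BKY}] and [\citet{K1}])}
\label{cor:borg}
Consider the equation
\begin{equation}
\label{eq:SL}
-y^{\Delta\Delta}(t)+q(t)y^\sigma(t)=\lambda y^\sigma(t),
\qquad t\in I^{\kappa^2}.
\end{equation}
Among all pairs with given endpoints, $(I,q)$ is determined by the spectrum
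of \eqref{eq:SL} under $y(a)=y(b)=0$ together with its spectrum under
$y^\Delta(a)=y(b)=0$.
\end{corollary}

\begin{proof}
Take $k_1=1$ and $k_2=0$. By \eqref{eq:int}, equation \eqref{eq:SL} is
$y''=y\,(Q-\lambda m)$ on $(a,b)$, and $y^\Delta(a)=y'(a+)$. Let $\Psi$ be
the solution with $\Psi(b)=0$ and $\Psi'(b-)=-1$. The two spectra are the
zero sets of $\Psi(a)$ and $\Psi'(a+)$, which are entire functions of
$\lambda$ without common zeros. Integration by parts gives
\[
\operatorname{Im}\left(\overline{\Psi(a)}\,\Psi'(a+)\right)
=\operatorname{Im}\lambda\int|\Psi|^2\,dm .
\]
The integral is positive, since otherwise $\Psi$ would be affine and have
two zeros. So $F(\lambda)=\Psi'(a+)/\Psi(a)$ is meromorphic and maps each of
the open upper and lower half-planes into itself. Its zeros and poles are
therefore real and simple. Since $m(\{a\})=0$, equation \eqref{eq:weak}
gives $F(-z)=-V(z)<0$ for large $z$.

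If two pairs have the same two spectra, then $F/\tilde F$ is entire and has
no zeros. It is positive on $\R$, and it takes no value in $(-\infty,0]$ off
$\R$. By Liouville's theorem it is a positive constant $\beta^2$. Thus
$V=\beta^2\tilde V$, and Lemma~\ref{lem:rigid}(i) applies.
\end{proof}

\begin{remark}
Knowledge of $b$ cannot be dropped from Corollary~\ref{cor:borg}. On
$I=\{a,t,b\}$, both spectra depend on $b$ and $q(a)$ only through
$1/(b-t)+(t-a)q(a)$.
\end{remark}


\subsection{INVERSE DELTA-NABLA BI-OBJECTIVE PROBLEMS}
\label{sec:pareto}

We turn to a bi-objective problem of the kind introduced in [\citet{GMT}]:
\begin{equation}
\label{eq:bi}
\text{minimize}\quad
\begin{bmatrix}\cL_\Delta(y)\\[2pt] \cL_\nabla(y)\end{bmatrix}
=\begin{bmatrix}
\int_a^b\left[(y^\Delta)^2+q\,(y^\sigma)^2\right]\Delta t\\[4pt]
\int_a^b(y^\rho)^2\,\nabla t
\end{bmatrix}
\end{equation}
over the admissible functions of a pair $(I,q)$.

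\begin{definition}[Pareto front]
An admissible function is \emph{Pareto optimal} if no admissible function
makes one objective in \eqref{eq:bi} smaller without making the other one
larger. The \emph{Pareto front} of $(I,q)$ is the set of points
$(\cL_\Delta(y),\cL_\nabla(y))\in\R^2$ with $y$ Pareto optimal.
\end{definition}

\begin{theorem}[Recovery from the Pareto front]
\label{thm:pareto}
Let $(I,q)$ be a pair, and let $h_j=\rho^j(b)-\rho^{j+1}(b)$. Another pair
has the same Pareto front if and only if
\begin{equation}
\label{eq:three}
\lim_{j\to\infty}3^jh_j^2=\infty .
\end{equation}
Another pair with the same endpoints has the same Pareto front if and only
if \eqref{eq:three} holds and $\sum_{j\ge0}(-1/3)^jh_j\ne0$. In that case
there is exactly one such pair.
\end{theorem}

\begin{proof}
Take $k_1=0$ and $k_2=1$, so that $\cL_\Delta=\cL$ and $\cL_\nabla=\cK$. For
large $z>0$ the minimizer of $\cL+z\cK$ is Pareto optimal. Hence $V(z)$ is
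the minimum of $x_1+zx_2$ over the points $(x_1,x_2)$ of the front, and
pairs with the same front have the same $V$. By the last part of the proof
of Theorem~\ref{thm:class}, a second pair with the same front can exist only
if $I$ is flexible, and it is then one of the $(I_s,q_s)$. Conversely, for
flexible $I$ all these pairs have the same front, by \eqref{eq:same}.
Remark~\ref{rem:flex} now gives the first statement.

The function $\Lambda$ in \eqref{eq:convex} is strictly convex. The terms
$j=0$ and $j=1$ show that it tends to infinity in both directions. So
\eqref{eq:return} has exactly one nonzero solution if $\Lambda'(0)\ne0$, and
none otherwise. Finally, $\Lambda'(0)=-\frac23\sum_{j\ge0}(-1/3)^jh_j$.
\end{proof}

\begin{example}
In the following cases $q$ is an arbitrary continuous potential.
\begin{description}
\item[a)] If $I$ is a finite union of segments and points, or a Cantor set,
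then $h_j=0$ for large $j$. The Pareto front of \eqref{eq:bi} determines
$I$ and $q$, even if $b$ is unknown.

\item[b)] Let $I=\{0\}\cup\{\theta^{-j}:j\ge0\}$, as in
Example~\ref{ex:geom}. If $\theta\ge\sqrt3$, the front determines $I$ and
$q$. If $1<\theta<\sqrt3$, then \eqref{eq:three} holds and
$\sum(-1/3)^jh_j=3(\theta-1)/(3\theta+1)\ne0$. So exactly one other pair
with endpoints $0$ and $1$ has the same front.

\item[c)] Let $I=\{0\}\cup\{1/n:n\ge1\}$, so that $h_j=1/((j+1)(j+2))$.
Condition \eqref{eq:three} holds, and the alternating sum is positive.
Again exactly one other pair with endpoints $0$ and $1$ has the same front.
On the other hand, by Theorem~\ref{thm:main}, the two pairs have different
profiles for every constraint \eqref{eq:con} with $k_1>0$ and
$0\le k_2\le3k_1$.
\end{description}
\end{example}


\end{document}
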